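# A Short Proof of the Mistake Bound for Reinforcement Learning in Parameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Parameter Elimination (PEL) algorithm of Dyagilev, Mannor and Shimkin, which learns to control an unknown member of a finite family of discounted Markov Decision Processes (MDPs). We give a short, self-contained proof of its mistake bound. The proof combines a lower bound on a product of likelihood ratios with a one-step Cauchy–Schwarz inequality for the Bellman equations. Its only probabilistic tool is Ville's inequality. It also gives a stronger conclusion: the factor $\epsilon^{-3}(1-\gamma)^{-6}$ improves to $\epsilon^{-2}(1-\gamma)^{-3}$, for all $\epsilon$ simultaneously and with no change to the algorithm. The same argument covers decomposable models.

**Keywords:** Reinforcement Learning, Mistake bounds, Likelihood ratio, Supermartingales

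## 1. Introduction

An on-line reinforcement learning agent can be judged by the number of time steps at which its policy is more than $\epsilon$ from optimal (Kakade, 2003). Suppose that the environment is one of $n$ known MDPs. The PEL algorithm acts optimistically and discards models whose likelihood falls too far behind. The main theorem of Dyagilev, Mannor and Shimkin (2010, Theorem 4) bounds its number of mistakes by a quantity of order $n\log n$, whatever the numbers of states and actions.

Their proof, the only one we know of, follows the explore-or-exploit scheme of Kearns and Singh (2002) and Strehl and Littman (2005). It builds two auxiliary MDPs, truncates the horizon, and uses a simulation lemma to show that a mistake is often followed by an informative step. A discovery lemma turns this into a count, and a comparison of two stopping times limits the number of informative steps. Parts of the last two arguments are deferred to Bernstein (2007) and Dyagilev (2009).

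Later work treats finite classes of history-dependent environments. Sunehag and Hutter (2012) prove asymptotic optimality for an agent very close to PEL; see also Sunehag and Hutter (2015). Lattimore et al. (2013a) obtain the rate $n\epsilon^{-2}(1-\gamma)^{-3}$ and a matching lower bound, up to logarithmic factors. Their algorithm is a different one, with explicit exploration phases analyzed over dyadic scales. Lattimore and Hutter (2014) obtain minimax bounds for a Bayesian agent with added exploration. In the episodic setting, Wang et al. (2024) analyze optimistic maximum likelihood through variance estimates and the eluder dimension.

In this paper we compare the optimistic value with the value that PEL actually achieves, one step at a time. We show that a gap between the two is paid for by a loss of likelihood of the optimistic model. A model can lose only so much likelihood before it is discarded, so the total gap is bounded.

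Two ingredients have clear precedents. Supermartingales built from square roots of likelihood ratios appear in Vovk (1987), Hutter and Muchnik (2007) and Lattimore et al. (2013b), and the same idea underlies Proposition 17 of Dyagilev et al. (2010). Values in $[0,1]$ are compared through Hellinger-type distances by Foster and Krishnamurthy (2021) and by Ayoub et al. (2024), who show that the Bellman operator of a fixed MDP contracts such a distance. Our contribution is to combine these ideas in one supermartingale that also accounts for eliminations.

Section 2 fixes notation, and Section 3 states the algorithm and the result. Section 4 contains the whole proof. Section 5 extends it to decomposable models, and Section 6 concludes.

## 2. Preliminaries

We work in the setting of Dyagilev et al. (2010).

### 2.1 Model Formulation

The MDPs $\{M_\theta\}_{\theta\in\Theta}$ share finite sets of states, actions and rewards, and a discount factor $\gamma\in(0,1)$. Rewards lie in $[0,R_{\max}]$. Let $n=|\Theta|$, and let $\theta_0\in\Theta$ be the true parameter. In $M_\theta$, action $a$ at state $s$ produces an *outcome* $x=(r,s')$, consisting of a reward and a next state, with probability $P_\theta(x|s,a)$.

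Let $V_\theta^*$ be the optimal value function of $M_\theta$, and fix an optimal stationary policy $\pi^*_\theta$. They satisfy the Bellman equation

$$V^*_\theta(s)=\sum_{x=(r,s')}P_\theta(x|s,\pi^*_\theta(s))\,\big(r+\gamma V^*_\theta(s')\big).$$

We write $x_t=(r_t,s_{t+1})$ for the outcome of step $t$, and $h_t=(s_0,a_0,r_0,\dots,s_t)$ for the history before that step.

### 2.2 Performance Metrics

For any history $h_t$, let $V_t$ be the expected value of $\sum_{j\ge t}\gamma^{j-t}r_j$ when the learning algorithm is continued from $h_t$ in the true MDP.

**Definition 1** *The gap at time $t$ is $\Delta_t=V^*_{\theta_0}(s_t)-V_t\ge0$. The policy-mistake count $PMC(\epsilon)$ is the number of times $t\ge0$ with $\Delta_t>\epsilon$.*

## 3. The Parameter Elimination Algorithm

Fix $\delta\in(0,1)$ and put $c=3(n-1)/\delta$. The likelihood of $\theta$ after $T$ steps is $\prod_{t<T}P_\theta(x_t|s_t,a_t)$.

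**Algorithm 1** (PEL). Start with the list $J_0=\Theta$. At step $t=0,1,\dots$:

1. Select $\theta(t)\in J_t$ maximizing $V_\theta^*(s_t)$, breaking ties by any fixed rule.
2. Play $a_t=\pi^*_{\theta(t)}(s_t)$ and observe $x_t$.
3. If $|J_t|=1$, keep the list. Otherwise, form $J_{t+1}$ by deleting each parameter whose likelihood is now zero, or is less than $1/c$ times the largest likelihood in $J_t$.

If $\theta_0$ is deleted, the list may later become empty. In that case we allow the algorithm to continue with any policy.

Define the likelihood ratios

$$\ell_t(\theta)=\frac{P_\theta(x_t|s_t,a_t)}{P_{\theta_0}(x_t|s_t,a_t)},\qquad L_T(\theta)=\prod_{t<T}\ell_t(\theta),$$

whose denominators are almost surely positive. We use the deletion rule only through two immediate consequences:

- **(E1)** If $L_T(\theta)\le c$ for all $T$ and all $\theta\neq\theta_0$, then $\theta_0$ is never deleted.
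- **(E2)** If $\theta$ and $\theta_0$ both belong to $J_T$, then $L_T(\theta)\ge1/c$.

**Theorem 2** *With probability at least $1-\delta$, the PEL algorithm satisfies*

$$\sum_{t=0}^\infty\Delta_t^2\le\frac{4nR_{\max}^2}{(1-\gamma)^3}\log\frac{12n}{\delta}.\tag{1}$$

This contains the original theorem.

**Corollary 3 (Dyagilev et al., 2010, Theorem 4)** *For $0<\epsilon<R_{\max}/(1-\gamma)$, with probability at least $1-\delta$,*

$$PMC(\epsilon)\le1000\,\log\!\Big(\frac{4R_{\max}}{\epsilon(1-\gamma)}\Big)\,\frac{nR_{\max}^3}{\epsilon^3(1-\gamma)^6}\,\log\frac{3n}{\delta}.$$

**Proof** We have $PMC(\epsilon)\le\epsilon^{-2}\sum_t\Delta_t^2$. Now use (1), together with $R_{\max}/(\epsilon(1-\gamma))>1$ and $\log(12n/\delta)\le3\log(3n/\delta)$. ∎

**Remark 4** The event in Theorem 2 does not depend on $\epsilon$. The guarantee is therefore Uniform-PAC in the sense of Dann et al. (2017).

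## 4. Proof of the Main Result

In Section 4.1 we attach a likelihood factor $Z_t$ to each step and bound the product of these factors from below. In Section 4.2 we relate $Z_t$ to a potential $W_t$ that measures the gap. Section 4.3 multiplies this relation over time.

If $n=1$, all gaps vanish, so assume $n\ge2$. Multiply the rewards by $(1-\gamma)/R_{\max}$, which does not affect the actions. Rewards then lie in $[0,1-\gamma]$ and values lie in $[0,1]$. Probabilities refer to PEL running in the true MDP, and $\mathbb E_t$ denotes expectation given $h_t$.

### 4.1 Sequential Hypothesis Testing

We first recall a classical inequality.

**Lemma 5 (Ville, 1939)** *Let $\xi_t\ge0$ be determined by $h_{t+1}$, with $\mathbb E_t\xi_t\le1$. With probability at least $1-1/c$, we have $\prod_{t<T}\xi_t\le c$ for all $T$.*

**Proof** Freeze the product when it first exceeds $c$. The resulting process has mean at most $1$ at each time $T$. By Markov's inequality, it has been frozen by time $T$ with probability at most $1/c$. Let $T\to\infty$. ∎

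Define

$$Z_t=\begin{cases}\sqrt{\ell_t(\theta(t))}&\text{if }\theta(t)\in J_{t+1},\\[2pt] 1/4&\text{if }\theta(t)\text{ is deleted at step }t.\end{cases}$$

If $J_t$ is empty, no parameter is selected and we put $Z_t=1$.

**Lemma 6** *With probability at least $1-2\delta/3$, the parameter $\theta_0$ is never deleted and $\prod_{t<T}Z_t\ge(4c)^{-(n-1)}$ for all $T$.*

**Proof** For each $\theta$ we have $\mathbb E_t\ell_t(\theta)\le1$. This remains true if $\ell_t(\theta)$ is replaced by $1$ whenever $\theta$ is selected, because the selection is determined by $h_t$. By Lemma 5, with probability at least $1-2(n-1)/c=1-2\delta/3$,

$$L_T(\theta)\le c\quad\text{and}\quad\prod_{t<T:\ \theta(t)\ne\theta}\ell_t(\theta)\le c\qquad\text{for all }T\text{ and all }\theta\ne\theta_0.\tag{2}$$

Assume (2). By (E1), $\theta_0$ is never deleted, so the steps that select it have $Z_t=1$.

Fix $T$ and $\theta\ne\theta_0$, and let $\tau\le T$ be the largest time with $\theta\in J_\tau$. By (E2), $L_\tau(\theta)\ge1/c$. Dividing by the second product in (2), taken at time $\tau$, gives

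$$\prod_{t<\tau:\ \theta(t)=\theta}Z_t^2=\prod_{t<\tau:\ \theta(t)=\theta}\ell_t(\theta)\ge c^{-2}.$$

The only other step before $T$ that can select $\theta$ is $t=\tau$, and then $Z_t=1/4$. Hence the steps that select $\theta$ contribute a factor of at least $1/(4c)$. Multiply over all $\theta\ne\theta_0$. ∎

### 4.2 A One-Step Inequality

For $u,v\in[0,1]$, let

$$\rho(u,v)=\sqrt{uv}+\sqrt{(1-u)(1-v)}.$$

This is the Bhattacharyya coefficient of two coins with biases $u$ and $v$. By Cauchy–Schwarz, $\rho(u,v)^2\le(u+1-v)(v+1-u)=1-(u-v)^2$. Thus $0\le\rho(u,v)\le1-(u-v)^2/2$.

Let $U_t=\max_{\theta\in J_t}V^*_\theta(s_t)$ be the optimistic value, and define

$$\rho_t=\max_{U_t\le u\le1}\rho(u,V_t),\qquad W_t=\frac{1+\rho_t}{2}\in[\tfrac12,1].$$

If $J_t$ is empty, put $W_t=1$. When $\theta_0\in J_t$, every $u\ge U_t$ satisfies $u-V_t\ge\Delta_t\ge 0$. Therefore

$$W_t\le1-\Delta_t^2/4\le e^{-\Delta_t^2/4}\qquad\text{whenever }\theta_0\in J_t.\tag{3}$$

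**Lemma 7** *For every $t$, we have $\mathbb E_t\big[Z_tW_{t+1}^\gamma\big]\le W_t$.*

**Proof** Fix $h_t$. The claim is trivial if $J_t$ is empty. Otherwise, let $p$ and $q$ be the laws of the next outcome $x=(r,s')$ under $\theta_0$ and $\theta(t)$, respectively. Quantities at time $t+1$ are functions of $x$. Let $K$ be the set of outcomes for which $\theta(t)\in J_{t+1}$.

Put $v(x)=V_{t+1}$. For $x\in K$, let $u(x)$ attain the maximum defining $\rho_{t+1}$. For $x\notin K$, let $u(x)=1$. In both cases $u(x)\ge V^*_{\theta(t)}(s')$. The Bellman equations for $V^*_{\theta(t)}$ and for the algorithm's own value give

$$\bar u:=\sum_xq\,(r+\gamma u)\in[U_t,1],\qquad V_t=\sum_xp\,(r+\gamma v).$$

The same sums, with $r,u,v$ replaced by the nonnegative numbers $1-\gamma-r$, $1-u$, $1-v$, equal $1-\bar u$ and $1-V_t$. By Cauchy–Schwarz,

$$\begin{aligned}\sqrt{\bar uV_t}&\ge\sum_x\sqrt{pq}\,\Big(r+\gamma\sqrt{uv}\Big),\\ \sqrt{(1-\bar u)(1-V_t)}&\ge\sum_x\sqrt{pq}\,\Big(1-\gamma-r+\gamma\sqrt{(1-u)(1-v)}\Big).\end{aligned}$$

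Add these inequalities, so that the rewards cancel, and drop the terms outside $K$. Since $Z_t=\sqrt{q/p}$ on $K$, we obtain

$$\rho_t\ge\rho(\bar u,V_t)\ge\mathbb E_t\big[\mathbb I_KZ_t\,(1-\gamma+\gamma\rho_{t+1})\big].\tag{4}$$

Moreover, since $\sqrt{pq}\le(p+q)/2$, and $Z_t=1/4$ outside $K$,

$$1\ge\sum_{x\in K}\frac{p+q}{2}+\sum_{x\notin K}\frac p2\ge\mathbb E_t[\mathbb I_KZ_t]+2\,\mathbb E_t[\mathbb I_{K^c}Z_t].\tag{5}$$

The average of (4) and (5) is

$$W_t\ge\mathbb E_t\big[\mathbb I_KZ_t\,(1-\gamma+\gamma W_{t+1})\big]+\mathbb E_t[\mathbb I_{K^c}Z_t].$$

The claim follows because $w^\gamma\le1-\gamma+\gamma w\le1$ for $w\in[0,1]$. ∎

### 4.3 Proof of Theorem 2

By Lemma 7, we may apply Lemma 5 to $\xi_t=Z_tW_{t+1}^\gamma/W_t$. Since $1/c\le\delta/3$, its conclusion and that of Lemma 6 hold together with probability at least $1-\delta$. On this event, telescoping and (3) give, for every $T$,

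$$c\ \ge\ \prod_{t<T}\xi_t\ =\ \Big(\frac{W_T}{W_0}\Big)^{\gamma}\prod_{t<T}Z_t\prod_{t<T}W_t^{-(1-\gamma)}\ \ge\ \frac12\,(4c)^{-(n-1)}\exp\Big(\frac{1-\gamma}{4}\sum_{t<T}\Delta_t^2\Big).$$

Hence $\sum_t\Delta_t^2\le4n\log(4c)/(1-\gamma)$. Undoing the normalization multiplies this bound by $R_{\max}^2/(1-\gamma)^2$. Since $4c\le12n/\delta$, this proves (1). ∎

### 4.4 Discussion

The original proof passes from mistakes to informative steps, from these to accumulated information, and from there to eliminations. Lemma 7 links the gap directly to the realized likelihood ratio, which is the quantity the algorithm tests. There are thus no intermediate counts to control, and neither a discovery lemma nor a comparison of stopping times is needed. Because the inequality concerns a single step, the auxiliary MDPs, the horizon truncation and the simulation lemma also disappear.

The value $V_t$ includes futures in which $\theta_0$ is wrongly deleted. These need no separate estimate, because Lemma 7 holds whether or not $\theta_0$ is on the list.

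## 5. Decomposable Models

Dyagilev et al. (2010) also study product families $\Theta=\Theta^1\times\dots\times\Theta^N$. There the outcome $x$ lists the rewards, coupling variables and next states of $N$ subsystems, and the total reward lies in $[0,R_{\max}]$. The only structure we need is the factorization

$$P_\theta(x|s,a)=\prod_{i=1}^Nf_i(x|s,a,\theta^i),$$

where $f_i=\alpha_i\beta_i\eta_i$ in their notation.

Their D-PEL algorithm keeps one list $J^i_t\subseteq\Theta^i$ per component and selects $\theta(t)$ optimistically from $J_t=\prod_iJ_t^i$. Until all lists are singletons, it applies the deletion rule of Algorithm 1 to each list. It uses likelihoods formed from $f_i$ and the threshold $c=3m/\delta$, where $m=\sum_i(|\Theta^i|-1)$.

**Theorem 8** *Theorem 2 holds for D-PEL with $n$ replaced by $m+1$.*

Since $m+1\le\sum_i|\Theta^i|$, this implies Theorem 19 of Dyagilev et al. (2010), just as in Corollary 3.

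**Proof** The case $m=0$ is trivial. Let $\ell^i_t$ be the ratio of $f_i(x_t|s_t,a_t,\cdot)$ at $\theta^i(t)$ to its value at $\theta_0^i$. Put $Z_t^i=\sqrt{\ell_t^i}$ if $\theta^i(t)\in J^i_{t+1}$, and $Z^i_t=1/4$ otherwise. Let $Z_t=\prod_iZ^i_t$, again with $Z_t=1$ if $J_t$ is empty.

A component likelihood ratio is the full likelihood ratio of a parameter that differs from $\theta_0$ in that component only. The proof of Lemma 6 therefore applies to each list. With probability at least $1-2m/c=1-2\delta/3$, no true component is deleted and $\prod_{t<T}Z_t\ge(4c)^{-m}$ for all $T$.

In Lemma 7 we still have $Z_t=\sqrt{q/p}$ on $K$, so (4) is unchanged. Next, $Z_t^i\le(1+\ell^i_t)/2$ always, and $2Z_t^i\le(1+\ell^i_t)/2$ if $\theta^i(t)$ is deleted. Hence

$$\mathbb I_KZ_t+2\,\mathbb I_{K^c}Z_t\le\prod_{i=1}^N\frac{1+\ell_t^i}{2}=2^{-N}\sum_{I\subseteq\{1,\dots,N\}}\ \prod_{i\in I}\ell_t^i.$$

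Each product on the right is the likelihood ratio of the parameter that agrees with $\theta(t)$ on $I$ and with $\theta_0$ elsewhere. Its conditional mean is at most $1$, which gives the outer inequality in (5). So Lemma 7 holds, and Section 4.3 applies with $n=m+1$. ∎

## 6. Conclusion

The mistake bounds for PEL and D-PEL follow from two short lemmas and Ville's inequality, with smaller constants and smaller powers of $1/\epsilon$ and $1/(1-\gamma)$. In particular, the unmodified PEL algorithm attains the rate $n\epsilon^{-2}(1-\gamma)^{-3}$ of Lattimore et al. (2013a), with a single factor of order $\log(n/\delta)$.
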